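# A Coded Caching Scheme for Vector Linear Function Retrieval and Its Asymptotic Optimality under Symmetric Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching lets one transmission serve many cache-aided users. In Scalar Linear Function Retrieval (SLFR) each user requests one linear combination of $N$ files, and Ma and Tuninetti described the encoding coefficients that make the most multicast messages redundant. This paper asks what the best coefficients are when each of $K$ users requests $L<N$ combinations, so that the coefficients become matrices. For the Maddah-Ali–Niesen placement with parameter $t$ and $K\ge N(t+1)$, explicit signed permutation matrices are shown to be worst-case optimal among all demand-independent encoding matrices, over every finite field. With binning, many users, and a fraction $\mu$ of the library in each cache, they achieve the load

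$$L\,\frac{1-\mu}{\mu}\left[1-(1-\mu)\Big(1+\frac{\mu}{L(1-\mu)}\Big)^{-(N-L)}\right].$$

A converse based on the finite field Kakeya theorem shows that this load is optimal as the number of users and then the field size grow. The converse covers all deliveries, linear or not, and all placements in which a user stores the same positions of every file. In this regime, for $2\le L<N\le 2L$, retrieving $L$ linear functions costs strictly more than retrieving $L$ files.

## I. Introduction

Maddah-Ali and Niesen (MAN) [1] showed that caches at the users create multicasting opportunities that keep the load bounded as the number of users grows. Yu *et al.* [2] removed the MAN multicast messages that are redundant when there are more users than files. The resulting load is optimal under uncoded placement [2], [3]. Wan *et al.* [4] achieved the same load when each user requests a scalar linear function of the files, by giving alternating signs to the terms of each multicast message. Ma and Tuninetti [5] then studied all scalar *encoding coefficients* for which the redundant messages can be reconstructed. They found that these coefficients are constrained by the cycles of a graph, and that the *decoding coefficients* are multiples of minors of the demand matrix.

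Both the cycle constraints and the minors rely on commutativity. If a user requests $L$ linear combinations, the demands and the encoding coefficients become matrices. We call this Vector Linear Function Retrieval (VLFR) and ask: *which encoding matrices take the place of the alternating signs, how much redundancy do they create, and can any other delivery do better?*

To our knowledge, neighboring work leaves these questions open. Requests for several plain files were treated in [6], with order-optimal results. The model in [7] allows arbitrary linear functions of all library symbols, and no converse is given there. VLFR with a fixed placement and demand is an instance of linear computation broadcast. That problem is solved for three users [8] and for generic symmetric instances with many users [9], whereas caching instances are highly structured.

Our contributions are as follows.

1. For the MAN placement with $K\ge N(t+1)$, we find worst-case optimal demand-independent encoding matrices. The number $\binom{K-N}{t+1}$ of redundant messages in SLFR becomes the coefficient of $x^{t+1}$ in $(1+x)^K(1+x/L)^{-N}$.
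2. We determine the whole memory-load tradeoff under symmetric uncoded placement, with unrestricted delivery, in the limit of many users and then large fields. For $L\ge2$ it is strictly below the loads obtained by running SLFR $L$ times or by delivering the whole library.
3. We show that in this limit the absence of a penalty found in [4] is special to $L=1$. Over any fixed field, a penalty appears once $L$ is large and $N/L\ge 2$ is a fixed integer.

Section II formulates the problem. Section III states the results and Section IV proves them. Section V concludes. The Appendices contain an example and the proof of an entropy inequality.

We use the following notation.

- $[b]:=\{1,\dots,b\}$, and $\Omega^t_{[K]}$ is the family of $t$-subsets of $[K]$.
- $\mathsf{Ind}_{\mathcal S,k}$ is the position of $k$ in $\mathcal S$, listed in increasing order.
- $[x^j]f$ is the coefficient of $x^j$ in the power series $f$, and $0^0:=1$.
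- $\langle\cdot\rangle$ denotes linear span. Entropies are in $q$-ary units.

## II. Problem Formulation and Known Results

### A. Problem Formulation

The library is a uniformly distributed matrix $F\in\mathbb F_q^{N\times B}$ whose rows $F_1,\dots,F_N$ are the files. Its columns are called *positions*. Each of $K$ users has a cache of $M=\mu N$ files.

A placement is *symmetric uncoded*, in the terminology of [4, Remark 3], if each user stores the columns of $F$ in some set of at most $\mu B$ positions. These sets are otherwise arbitrary.

After the placement, user $k$ requests $D_kF$, where $D_k\in\mathbb F_q^{L\times N}$. Everyone knows $\mathbb D=(D_1,\dots,D_K)$. The server broadcasts a function $X$ of $(F,\mathbb D)$ that takes at most $q^{RB}$ values for each $\mathbb D$. Each user must recover its request, without error, from $X$ and its cache. Let $R^\star$ be the infimum of $R$ over all $B$, all symmetric uncoded placements and all deliveries.

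### B. Known Results

The MAN placement with parameter $t$ splits each file into subfiles $F_{i,\mathcal T}\in\mathbb F_q^n$, $\mathcal T\in\Omega^t_{[K]}$, so that $B=n\binom Kt$. User $k$ stores those with $k\in\mathcal T$, which gives $\mu=t/K$. For $L=1$ and $K\ge N$, the optimal load under uncoded placement at these points is [2]–[4]

$$\frac{\binom K{t+1}-\binom{K-N}{t+1}}{\binom Kt}. \tag{1}$$

It tends to $\frac{1-\mu}{\mu}\big(1-(1-\mu)^N\big)$ as $K\to\infty$ with $t/K\to\mu$.

For general $L$, one can run this scheme $L$ times, or deliver the whole library at load $N-M$. If $N=cL$ for an integer $c$ and every demand has the form $[d_1I_L,\dots,d_cI_L]$, the problem is SLFR with $c$ longer files. Its optimal many-user load is then

$$R_{\rm sc}=L\,\frac{1-\mu}{\mu}\big(1-(1-\mu)^{c}\big). \tag{2}$$

The general linear scheme of [5] extends to VLFR as follows. Let the demand-block $Y_{k,\mathcal T}\in\mathbb F_q^{Ln}$ list the $L$ rows of $D_kF$ at the positions of subfile $\mathcal T$. The multicast messages are

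$$W_{\mathcal S}=\sum_{k\in\mathcal S}\alpha_{k,\mathcal S\setminus\{k\}}\,Y_{k,\mathcal S\setminus\{k\}},\qquad \mathcal S\in\Omega^{t+1}_{[K]}, \tag{3}$$

where the *encoding matrices* $\alpha_{k,\mathcal T}$ are invertible of size $Ln\times Ln$. A user who knows $W=(W_{\mathcal S})_{\mathcal S}$ can decode.

Let $r(\mathbb D)$ be the rank of the map $F\mapsto W$, divided by $B$. This is the load when the server sends a maximal independent set of message symbols and the users reconstruct the others from them.

## III. Main Result

For $K\ge N$, split $[K]$ into groups $\mathcal G_1,\dots,\mathcal G_N$ of consecutive users, with sizes differing by at most one. For $\mathcal S\subseteq[K]$, let $\mathcal N(\mathcal S)$ be the set of $k\in\mathcal S$ such that all smaller users in the group of $k$ also belong to $\mathcal S$. Put $\gamma:=1-1/L$ and

$$\Phi_N(K,t):=\frac{L}{\binom Kt}\sum_{\mathcal S\in\Omega^{t+1}_{[K]}}\Big(1-\gamma^{|\mathcal N(\mathcal S)|}\Big),\qquad \theta:=\frac{L(1-\mu)}{L(1-\mu)+\mu}.$$

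**Theorem 1.** *Let $L\ge1$, $K\ge N\ge1$ and $0\le t<K$. Consider the MAN placement over any finite field.*

*(a) For every $n$ and all encoding matrices that do not depend on the demands, $\max_{\mathbb D}r(\mathbb D)\ge\Phi_N(K,t)$.*

*(b) For $n=L^t$, the demand-independent signed permutation matrices given by (7) satisfy $\max_{\mathbb D}r(\mathbb D)\le\Phi_N(K,t)+\epsilon$. Here $\epsilon=0$ if $K\ge N(t+1)$, and $\epsilon=N\gamma^{\lfloor K/N\rfloor}$ otherwise.*

*(c) If $K\ge N(t+1)$, then*

$$\Phi_N(K,t)=L\,\frac{\binom K{t+1}-[x^{t+1}]\,(1+x)^K(1+x/L)^{-N}}{\binom Kt}. \tag{4}$$

*If $K\to\infty$ and $t/K\to\mu\in(0,1)$, then $\Phi_N(K,t)\to\sum_{i=1}^N\theta^i$.*

For $L=1$, (4) reduces to (1). The next theorem places no restriction on the delivery. Define

$$R_\infty:=(1-\mu)\Big(L+\sum_{i=1}^{N-L}\theta^i\Big)=L\,\frac{1-\mu}{\mu}\Big(1-(1-\mu)\,\theta^{N-L}\Big). \tag{5}$$

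**Theorem 2.** *Let $1\le L<N$ and $0<\mu<1$. Let $\Gamma$ be the number of $(N-L)$-dimensional subspaces of $\mathbb F_q^N$. Under symmetric uncoded placement:*

*(a) For every $q$, $\limsup_{K\to\infty}R^\star\le R_\infty$.*

*(b) For every $q$ and every $K\ge\Gamma$,*

$$R^\star\ge R_\infty-\frac{N-L}{\log_2q}-\frac{N^2}{2\sqrt{\lfloor K/\Gamma\rfloor}}. \tag{6}$$

*If the delivery is linear over $\mathbb F_q$, then $\log_2q$ may be replaced by $q$.*

Thus $R_\infty$ is the optimal load as $K\to\infty$ and then $q\to\infty$.

**Corollary 1.** *Let $L\ge2$ and $0<\mu<1$, and let $c\ge2$ be an integer. Under symmetric uncoded placement:*

*(a) If $N=cL$, then $R_\infty>R_{\rm sc}$.*

*(b) If $L<N\le2L$ and each user requests $L$ plain files, the load $L(1-\mu)+(N-L)(1-\mu)^2$ is achievable as $K\to\infty$. It is strictly less than $R_\infty$.*

*(c) Fix any $q$ and let $N=cL$. As $L\to\infty$, both $\liminf_K R^\star/L$ and $\limsup_K R^\star/L$ tend to*

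$$\frac{1-\mu}{\mu}\Big(1-(1-\mu)\,e^{-(c-1)\mu/(1-\mu)}\Big),$$

*which is strictly larger than $R_{\rm sc}/L$.*

**Remark.** For $L\ge2$ we have $1-\mu<\theta<1$. By (5), $R_\infty$ is therefore strictly below both $N-M$ and the load of $L$ rounds of SLFR. For $N=4$, $L=2$ and $\mu=1/2$, these two loads are $2$ and $15/8$, while $R_\infty=14/9$ and $R_{\rm sc}=3/2$. $\square$

## IV. Proof of Main Result

Sections IV-A to IV-C prove Theorem 1. Sections IV-D and IV-E prove Theorem 2, and Section IV-F proves Corollary 1.

### A. Lower Bound for Arbitrary Encoding Matrices

Choose labels $\ell_1,\dots,\ell_K\in[L]$ independently and uniformly. For $k\in\mathcal G_i$, let $D_k$ have a one in entry $(\ell_k,i)$ and zeros elsewhere. Write $\mathbb F_q^{Ln}=\mathcal E_1\oplus\dots\oplus\mathcal E_L$, with one summand for each row of a demand-block.

The subfile $F_{i,\mathcal T}$ appears only in the messages $W_{\mathcal T\cup\{k\}}$ with $k\in\mathcal G_i\setminus\mathcal T$. Order the messages by the sum of the elements of their index sets. The first message that contains $F_{i,\mathcal T}$, if there is one, is then the one with $k=\min(\mathcal G_i\setminus\mathcal T)$.

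Hence the subfiles that first appear in $W_{\mathcal S}$ correspond to the users $k\in\mathcal N(\mathcal S)$. The matrix of $F\mapsto W$ is in block echelon form, and so

$$B\,r(\mathbb D)\ge\sum_{\mathcal S}\dim\Big(\sum_{k\in\mathcal N(\mathcal S)}\alpha_{k,\mathcal S\setminus\{k\}}\,\mathcal E_{\ell_k}\Big).$$

Let $\alpha$ be invertible and fix a subspace of codimension $z$ in $\mathbb F_q^{Ln}$. The images of $\alpha\mathcal E_1,\dots,\alpha\mathcal E_L$ span the quotient by this subspace, so their dimensions sum to at least $z$. Adding a uniformly chosen $\alpha\mathcal E_\ell$ therefore leaves an expected codimension of at most $\gamma z$.

The labels are independent, and the encoding matrices do not depend on them. By induction, the term indexed by $\mathcal S$ has expectation at least $Ln(1-\gamma^{|\mathcal N(\mathcal S)|})$. Thus $\mathbb E\,r(\mathbb D)\ge\Phi_N(K,t)$, which proves Theorem 1(a).

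### B. Optimal Encoding Matrices

*Construction.* Let $n=L^t$ and index the symbols of $F_{i,\mathcal T}$ by the labelings $\tau:\mathcal T\to[L]$. For $\sigma:\mathcal S\to[L]$, set

$$W_{\mathcal S}(\sigma)=\sum_{k\in\mathcal S}(-1)^{\mathsf{Ind}_{\mathcal S,k}-1}\sum_{i\in[N]}[D_k]_{\sigma(k),i}\;F_{i,\mathcal S\setminus\{k\}}\big(\sigma|_{\mathcal S\setminus\{k\}}\big). \tag{7}$$

This has the form (3), and each encoding matrix is a permutation matrix up to sign.

*Algebraic form.* Let $\mathfrak A$ be the exterior algebra on generators $e_{k,\ell}$, $k\in[K]$, $\ell\in[L]$, modulo the relations $e_{k,\ell}e_{k,\ell'}=0$. Its degree-$j$ part $\mathfrak A_j$ has the basis $e_{\mathcal T,\tau}=\prod_{k\in\mathcal T}e_{k,\tau(k)}$ with $|\mathcal T|=j$, the factors being in increasing order of $k$. Put $\mathfrak A_{-1}=0$.

Regard each file as an element of $\mathfrak A_t$, and let $\omega_i=\sum_{k,\ell}[D_k]_{\ell,i}\,e_{k,\ell}$. Then (7) is the map

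$$\partial_1(\mathbb D):(F_1,\dots,F_N)\mapsto\sum_i\omega_iF_i\in\mathfrak A_{t+1}.$$

Let $\partial_2(\mathbb D)$ send a symmetric $N\times N$ array $(C_{ij})$ over $\mathfrak A_{t-1}$ to the library $F_i=\sum_j\omega_jC_{ij}$. Since $\omega_i^2=0$ and $\omega_i\omega_j=-\omega_j\omega_i$, we have $\partial_1\partial_2=0$. These are the first two maps of the Cartan complex [10], but we need no other fact about it.

*Reduction to one demand.* Let $\mathbb D^*$ be the demand of Section IV-A with all labels equal to $1$, so that $\omega_i=\sum_{k\in\mathcal G_i}e_{k,1}$. Given any $\mathbb D$, consider $\mathbb D(x)=\mathbb D^*+x(\mathbb D-\mathbb D^*)$ over the field $\mathbb F_q(x)$. Substituting a value for $x$ cannot increase a rank, so

$$\operatorname{rank}\partial_1(\mathbb D)\le\operatorname{rank}\partial_1(\mathbb D(x))\le NB-\operatorname{rank}\partial_2(\mathbb D(x))\le NB-\operatorname{rank}\partial_2(\mathbb D^*). \tag{8}$$

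*Counting.* Call $(\mathcal T,\tau)$ *$j$-marked* if some $k\in\mathcal N(\mathcal T)\cap\mathcal G_j$ has $\tau(k)=1$. Order the $NB$ library coordinates $(i,\mathcal T,\tau)$ first by $i$ and then by the sum of the elements of $\mathcal T$, breaking ties arbitrarily.

Suppose that $(\mathcal T,\tau)$ is $j$-marked by user $k$, and that $i\le j$. Let $C_{ij}=C_{ji}$ be the monomial $e_{\mathcal T,\tau}$ with its factor $e_{k,1}$ deleted, and let all other entries be zero. The first nonzero coordinate of $\partial_2(\mathbb D^*)C$ is $(i,\mathcal T,\tau)$, because $k$ is the smallest user of $\mathcal G_j$ outside $\mathcal T\setminus\{k\}$.

Vectors with distinct first nonzero coordinates are independent. So the right side of (8) is at most the number of triples $(i,\mathcal T,\tau)$ for which $(\mathcal T,\tau)$ is not $j$-marked for any $j\ge i$. These triples are of two kinds.

- Suppose $\mathcal G_i\not\subseteq\mathcal T$. Adjoin $k=\min(\mathcal G_i\setminus\mathcal T)$ with label $1$. This gives an $i$-marked pair $(\mathcal S,\sigma)$ with $|\mathcal S|=t+1$. The pair determines the triple: $i$ is the largest index for which it is marked, and $k$ is the smallest user of $\mathcal S\cap\mathcal G_i$ with label $1$. The number of marked pairs is $\sum_{\mathcal S}L^{t+1}(1-\gamma^{|\mathcal N(\mathcal S)|})=B\,\Phi_N(K,t)$.
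- Suppose $\mathcal G_i\subseteq\mathcal T$. This is impossible if $K\ge N(t+1)$. Otherwise, no user of $\mathcal G_i$ has label $1$, which leaves at most $\gamma^{|\mathcal G_i|}B$ triples for each $i$.

Adding the two counts proves Theorem 1(b).

### C. Evaluation of the Load

For a single group $\mathcal G$ of size $g$, sort the subsets by the first user that they miss. This gives

$$\sum_{\mathcal S\subseteq\mathcal G}\gamma^{|\mathcal N(\mathcal S)|}x^{|\mathcal S|}=\sum_{j=0}^{g-1}(\gamma x)^j(1+x)^{g-1-j}+(\gamma x)^g=\frac{(1+x)^g+(x/L)(\gamma x)^g}{1+x/L}.$$

If $g\ge t+1$, this agrees with $(1+x)^g/(1+x/L)$ up to degree $t+1$. Multiplying over the groups proves (4).

Now let $K\to\infty$ with $t/K\to\mu$, and let $\mathcal S$ be uniform in $\Omega^{t+1}_{[K]}$. The $N$ variables $|\mathcal N(\mathcal S)\cap\mathcal G_i|$ converge in law to independent variables that equal $j$ with probability $(1-\mu)\mu^j$. Hence

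$$\mathbb E\,\gamma^{|\mathcal N(\mathcal S)|}\to\Big(\frac{1-\mu}{1-\gamma\mu}\Big)^N=\theta^N,\qquad \Phi_N(K,t)\to L\,\frac{1-\mu}{\mu}(1-\theta^N)=\sum_{i=1}^N\theta^i.$$

This proves Theorem 1(c).

### D. Achievability

The users can also use their caches to reconstruct $W$. We exploit this by linear binning, as in Slepian–Wolf coding [11].

Let $\mathcal W_k$ be the image under $F\mapsto W$ of the libraries that vanish on the cache of user $k$. That user knows $W$ modulo $\mathcal W_k$. By the union bound, some matrix $\Psi$ with $\max_k\dim\mathcal W_k+\lceil\log_qK\rceil$ rows is injective on every $\mathcal W_k$. Sending $\Psi W$ lets every user recover $W$. If many copies of the scheme are binned together, the term $\lceil\log_qK\rceil$ becomes negligible. Thus the load $\max_k\dim\mathcal W_k/B$ is achievable.

Use (7) with $t=\lfloor\mu K\rfloor$ and $K$ large. We may assume that every $D_k$ has rank $L$, since enlarging a request cannot make it easier to serve.

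Among the libraries that vanish on the cache of user $k$, those with $D_kF=0$ form a subspace of codimension $Ln\binom{K-1}{t}$. On this subspace, $W_{\mathcal S}=0$ whenever $k\in\mathcal S$. After a basis of $\ker D_k$ is chosen, the other messages are exactly those of (7) for $K-1$ users and $N-L$ files. Theorem 1(b) gives

$$\frac{\dim\mathcal W_k}{B}\le\frac{K-t}{K}\Big(L+\Phi_{N-L}(K-1,t)+\epsilon\Big), \tag{9}$$

where $\epsilon\to0$ as $K\to\infty$. By Theorem 1(c), the right side tends to $R_\infty$. This proves Theorem 2(a).

### E. Converse

We need the following inequality, proved in Appendix B. It is an averaged and conditional form of an inequality of Green and Ruzsa [12, Theorem 1.3].

**Lemma 1.** *Let $P,Q$ be random vectors in $\mathbb F_q^n$ and let $Z$ take finitely many values. With $\kappa=1/\log_2q$,*

$$H(Q\mid Z)\le\frac1q\sum_{\lambda\in\mathbb F_q}H(P+\lambda Q\mid Z)+\kappa n.$$

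*If $(P,Q)$ is uniform on an affine subspace given each value of $Z$, one may take $\kappa=1/q$.*

Fix any scheme with symmetric uncoded placement and load $R$. Put

$$d=N-L,\qquad V=\mathbb F_q^N,\qquad m=\lfloor K/\Gamma\rfloor,\qquad \delta=\frac1{2\sqrt m}.$$

Let $\mathcal J_k$ be the set of positions that user $k$ does not store. Let $s_b$ be the fraction of users that do not store position $b$. Number the positions so that $s_1\ge\dots\ge s_B$.

*Choice of the demands.* To each $d$-dimensional subspace $E\subseteq V$, assign a class of $m$ users, the classes being disjoint. Let $s_{b,E}$ be the fraction of this class that does not store $b$, and put $\delta_b=\Gamma^{-1}\sum_E|s_{b,E}-s_b|$.

Under a uniformly random assignment, $s_{b,E}$ has mean $s_b$ and variance at most $1/(4m)$. We can therefore fix an assignment with

$$\sum_b\delta_b\le\delta B. \tag{10}$$

Give each user in the class of $E$ a demand with $\ker D_k=E$, and give the remaining users any demands. Let $X$ be the broadcast for this one demand tuple.

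*A rank function.* For a subspace $A\subseteq\mathbb F_q^{N\times B}$, let $F+A$ be the coset that contains $F$, and define $\rho(A)=H(X\mid F+A)$. For a subspace $U\subseteq V$ and a set $\mathcal I\subseteq[B]$, let $U[\mathcal I]$ be the space of matrices whose columns lie in $U$ and vanish outside $\mathcal I$. The function $\rho$ has three properties.

- **(P1)** $\rho(0)=0$ and $\rho(A)\le RB$. If $A'\subseteq A$, then $0\le\rho(A)-\rho(A')\le\dim A-\dim A'$.
- **(P2)** $\rho(A+A')+\rho(A\cap A')\le\rho(A)+\rho(A')$.
- **(P3)** If $A\subseteq V[\mathcal J_k]$ and $A_0=\{Y\in A:D_kY=0\}$, then $\rho(A)=\rho(A_0)+\dim A-\dim A_0$.

Property (P1) follows from $\rho(A)-\rho(A')=I(X;F+A'\mid F+A)$.

For (P2), write $F$ in a basis adapted to $A$ and $A'$. Let $Y_1$ and $Y_2$ be its coordinates along complements of $A\cap A'$ in $A$ and in $A'$, and let $Y_3=F+(A+A')$. The claim reads $I(X;Y_1\mid Y_3)\le I(X;Y_1\mid Y_2,Y_3)$. It holds because $Y_1,Y_2,Y_3$ are independent.

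For (P3), the coset $F+A$ determines the cache of user $k$. Together with $X$ it therefore determines $D_kF$, and hence $F+A_0$. So the mutual information above equals $H(F+A_0\mid F+A)=\dim A-\dim A_0$.

*Averages.* Let $(u_1,\dots,u_d,v_1,\dots,v_L)$ be a uniformly random basis of $V$, and put $U_a=\langle u_1,\dots,u_a\rangle$. Let $k$ be a uniformly random user in the class of $U_d$. For $0\le a\le d$ and $0\le j\le B$, define

$$g_a(j)=\mathbb E\,\rho\big(U_a[\{1,\dots,j\}]\big),\qquad h_a(j)=\mathbb E\,\rho\big(U_a[\{1,\dots,j\}\cap\mathcal J_k]\big).$$

The expectations are over the basis and the user. Write $\Delta g_a(b)=g_a(b)-g_a(b-1)$, and similarly for $h_a$.

*Step 1: moving a subspace out of the kernel.* We claim that, for $a\in[d]$ and $j\in[B]$,

$$L\Big(\sum_{b\le j}s_b+h_{a-1}(j)\Big)\le g_a(j)+(L-1)\,h_a(j)+L(\kappa+\delta)B. \tag{11}$$

Fix the basis, the user and an index $\ell\in[L]$. Put $\mathcal I=[j]$, $\mathcal J=\mathcal I\cap\mathcal J_k$ and $U^+=U_a+\langle v_\ell\rangle$. For $w=u_a$, and for $w=v_\ell-\lambda u_a$ with $\lambda\in\mathbb F_q$, define

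$$A(w)=U^+[\mathcal J]+(U_{a-1}+\langle w\rangle)[\mathcal I\setminus\mathcal J].$$

Write the columns of $F$ at the positions $\mathcal I\setminus\mathcal J$ in the chosen basis. Let $P$ collect their $u_a$-coordinates and $Q$ their $v_\ell$-coordinates. Put $Z_0=F+U^+[\mathcal I]$.

Knowing $F+A(u_a)$ is the same as knowing $(Z_0,Q)$. Knowing $F+A(v_\ell-\lambda u_a)$ is the same as knowing $(Z_0,P+\lambda Q)$. Each of the vectors $Y\in\{Q,P+\lambda Q\}$ is uniform and independent of $Z_0$, so

$$H(X\mid Z_0,Y)=H(X\mid Z_0)-|\mathcal I\setminus\mathcal J|+H(Y\mid X,Z_0).$$

Lemma 1 with $Z=(X,Z_0)$ now gives

$$\rho(A(u_a))\le\frac1q\sum_{\lambda}\rho\big(A(v_\ell-\lambda u_a)\big)+\kappa B. \tag{12}$$

If the delivery is linear, the second part of the lemma applies and $\kappa=1/q$.

For $w=v_\ell-\lambda u_a$, the space $A(w)$ is the sum of $(U_{a-1}+\langle w\rangle)[\mathcal I]$ and $U_a[\mathcal J]$. These two spaces intersect in $U_{a-1}[\mathcal J]$. Moreover, when the basis is random, $U_{a-1}+\langle w\rangle$ is a uniformly random $a$-dimensional subspace. By (P2),

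$$\mathbb E\,\rho(A(w))\le g_a(j)+h_a(j)-h_{a-1}(j).$$

Write $A_\ell:=A(u_a)=U_a[\mathcal I]+\langle v_\ell\rangle[\mathcal J]$. Then (12) gives

$$\mathbb E\big[\rho(A_\ell)-\rho(U_a[\mathcal I])\big]\le h_a(j)-h_{a-1}(j)+\kappa B.$$

All of $A_1,\dots,A_L$ contain $U_a[\mathcal I]$. Repeated use of (P1) and (P2) therefore yields

$$\mathbb E\,\rho(A_1+\dots+A_L)\le g_a(j)+L\big(h_a(j)-h_{a-1}(j)+\kappa B\big). \tag{13}$$

On the other hand, $A_1+\dots+A_L$ contains $(U_a+\langle v_1,\dots,v_L\rangle)[\mathcal J]$. Since $\ker D_k=U_d$, property (P3) shows that $\rho$ of this last space equals $\rho(U_a[\mathcal J])+L|\mathcal J|$. By (10),

$$\mathbb E\,\rho(A_1+\dots+A_L)\ge h_a(j)+L\sum_{b\le j}s_b-L\delta B. \tag{14}$$

Comparing (13) and (14) proves (11).

*Step 2: averaging within a class.* This step is the chain-rule argument behind Shearer's lemma [13]. If $b\in\mathcal J_k$, then (P2) gives

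$$\rho\big(U_a[[b]\cap\mathcal J_k]\big)-\rho\big(U_a[[b-1]\cap\mathcal J_k]\big)\ge\rho\big(U_a[[b]]\big)-\rho\big(U_a[[b-1]]\big).$$

If $b\notin\mathcal J_k$, the left side is zero. The right side does not depend on $k$, and it lies in $[0,d]$ by (P1). Given the basis, $b\in\mathcal J_k$ has probability $s_{b,U_d}$. Hence

$$\Delta h_a(b)\ge s_b\,\Delta g_a(b)-d\,\delta_b. \tag{15}$$

*Step 3: combining the inequalities.* Put $\theta_b=Ls_b/(1+(L-1)s_b)$. These numbers lie in $[0,1]$ and are nonincreasing in $b$. By (15),

$$\frac{\theta_b}{L}\Big(\Delta g_a(b)+(L-1)\Delta h_a(b)\Big)\le\Delta h_a(b)+d\,\delta_b. \tag{16}$$

Fix $i\ge1$. Multiply (11) by $(\theta_j^i-\theta_{j+1}^i)/L\ge0$, where $\theta_{B+1}:=0$, and sum over $j$. Summation by parts, followed by (16) and (10), gives

$$\sum_b\theta_b^i\big(s_b+\Delta h_{a-1}(b)\big)\le\sum_b\theta_b^{i-1}\Delta h_a(b)+\big(\kappa+(d+1)\delta\big)B.$$

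Take $i=d+1-a$ and add these inequalities over $a\in[d]$. The sums telescope, and $h_0=0$, so

$$h_d(B)\ge\sum_bs_b\sum_{i=1}^d\theta_b^i-d\big(\kappa+(d+1)\delta\big)B.$$

By (P1), (P3) and (10),

$$RB\ge\mathbb E\,\rho(V[\mathcal J_k])\ge h_d(B)+L\sum_bs_b-L\delta B.$$

Since $d(d+1)+L\le N^2$, we conclude that

$$R\ge\frac1B\sum_bf(s_b)-d\kappa-N^2\delta,\qquad f(s):=Ls+\sum_{i=1}^d\frac{L^is^{i+1}}{(1+(L-1)s)^i}.$$

The function $f$ is increasing on $[0,1]$. It is also convex, because $(s,y)\mapsto s^{i+1}/y^i$ is convex for $s\ge0$ and $y>0$. The memory constraint gives $B^{-1}\sum_bs_b\ge1-\mu$, and $f(1-\mu)=R_\infty$. Jensen's inequality now proves (6) and its version for linear delivery.

### F. Proof of Corollary 1

For $L\ge2$, Bernoulli's inequality gives $\theta^{-L}=\big(1+\frac{\mu}{L(1-\mu)}\big)^L>\frac1{1-\mu}$. That is,

$$\theta^L<1-\mu. \tag{17}$$

*(a)* Substitute (17) in (5), with $N-L=(c-1)L$, and compare with (2).

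*(b)* Use the MAN placement with $t=\lfloor\mu K\rfloor$. For each file separately, form the scalar messages (7) for a one-file library. The demand of a user is $1$ if it requests that file and $0$ otherwise. Then bin all these messages together, as in Section IV-D.

A file that user $k$ requests contributes at most $\binom{K-1}{t}$ to $\dim\mathcal W_k$, the number of its uncached symbols. For any other file, the messages with $k\in\mathcal S$ vanish when the cached symbols do. The remaining messages form a system with $K-1$ users and one file, which has rank at most $\binom{K-2}{t}$ by Theorem 1(b). Dividing by $\binom Kt$ gives the stated load in the limit.

With $d=N-L\le L$, inequality (17) gives

$$\frac1d\sum_{i=1}^d\theta^i\ge\frac1L\sum_{i=1}^L\theta^i=\frac{1-\mu}{\mu}(1-\theta^L)>1-\mu.$$

By (5), the stated load is strictly less than $R_\infty$.

*(c)* By (5), $R_\infty/L$ tends to the stated value, so Theorem 2(a) gives the upper bound.

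For the lower bound, fix $j\ge1$ and let $L'=\lfloor L/j\rfloor$. Set all but $jcL'$ files to zero, and view each set of $j$ consecutive remaining files as one file over $\mathbb F_{q^j}$. An $L'\times cL'$ demand over $\mathbb F_{q^j}$ is a valid demand over $\mathbb F_q$. The placement remains symmetric uncoded with the same $\mu$, and the load is divided by $j$.

Let $R'_\infty$ be (5) with parameters $(cL',L')$ in place of $(N,L)$. Theorem 2(b) gives

$$\liminf_{K\to\infty}\frac{R^\star}{L}\ge\frac{jL'}{L}\Big(\frac{R'_\infty}{L'}-\frac{c-1}{j\log_2q}\Big).$$

Let $L\to\infty$ and then $j\to\infty$. Finally, the limit exceeds $R_{\rm sc}/L$ because $e^{-\mu/(1-\mu)}<1-\mu$.

## V. Conclusion

With vector requests, the alternating signs of SLFR are replaced by signed permutations of the symbols inside the subfiles. For $K\ge N(t+1)$, these are worst-case optimal among demand-independent encoding matrices. With binning, they are optimal among all deliveries under symmetric uncoded placement, in the limit of many users and then large fields.

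The bound (6) is informative only when $K$ is large compared with $\Gamma$, which is of order $q^{L(N-L)}$. We have not determined $R^\star$ for a fixed number of users, nor its exact many-user limit when $q$ and $L\ge2$ are both fixed. The converse also makes no claim about placements that are coded or that store different positions of different files.

## Appendix A. Example: $K=8$, $N=4$, $L=2$, $t=1$

For $t=1$, user $k$ stores an $N\times L$ block $A_k$ of the library, and $B=KL=16$. The messages (7) are the $L\times L$ matrices

$$W_{\{j,k\}}=D_jA_k-(D_kA_j)^{\mathsf T},\qquad j<k.$$

The minus sign of the scalar scheme has thus become minus a transposition. For every symmetric $N\times N$ matrix $C$, the library $A_k=CD_k^{\mathsf T}$ makes all messages vanish. This is the map $\partial_2$.

There are $28$ messages with $112$ symbols in total. By Theorem 1, at most $64-10=54$ of these symbols are independent. No demand-independent encoding matrices give a smaller normalized rank in the worst case.

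Binning lowers the count to $28+25=53$, by (9), so the load is $53/16$. Delivering the whole library costs $56/16$, and two rounds of SLFR cost $88/16$. Demands of the scalar form $[d_1I_2,d_2I_2]$ cost $52/16$.

## Appendix B. Proof of Lemma 1

We use the Kakeya bound of Dvir, Kopparty, Saraf and Sudan [14, Theorem 1]: *a subset of $\mathbb F_q^J$ that contains a line in every direction has at least $(q/2)^J$ elements.* The use of type classes and random translates follows [12].

It suffices to treat constant $Z$. By continuity, we may assume that the law of $(P,Q)$ is rational. Take independent copies $(P_\xi,Q_\xi)$, $\xi\in\mathbb F_q$, and set $P'=(P_\xi+\xi Q_\xi)_\xi$ and $Q'=(Q_\xi)_\xi$. Then $H(Q')=qH(Q)$, and for every $\lambda$,

$$H(P'+\lambda Q')=\eta:=\sum_{\xi\in\mathbb F_q}H(P+\xi Q).$$

Let $m\to\infty$ through multiples of the denominators of the law of $(P',Q')$, and put $J=qnm$. Let $\mathcal Y\subseteq\mathbb F_q^J$ be the set of length-$m$ sequences whose empirical law is that of $Q'$. Define $\mathcal X_\lambda$ in the same way for $P'+\lambda Q'$. Then

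$$|\mathcal Y|=q^{mqH(Q)+o(m)},\qquad |\mathcal X_\lambda|\le q^{m\eta}.$$

For each $y\in\mathcal Y$ there is an $x$ such that $(x,y)$ has the empirical law of $(P',Q')$. For this $x$, we have $x+\lambda y\in\mathcal X_\lambda$ for all $\lambda$.

By the union bound, $\lceil Jq^J\ln q/|\mathcal Y|\rceil+1$ random translates of $\mathcal Y$ cover $\mathbb F_q^J$ with positive probability. Let $\mathcal A$ be the set of shifts in such a cover. The set

$$\bigcup_{a\in\mathcal A}\ \bigcup_{\lambda\in\mathbb F_q}(\mathcal X_\lambda+\lambda a)$$

contains the line $\{x+\lambda(y+a):\lambda\in\mathbb F_q\}$ for every $y\in\mathcal Y$ and $a\in\mathcal A$. It therefore contains a line in every direction, and

$$(q/2)^J\le q^{\,J-mqH(Q)+m\eta+o(m)}.$$

Taking logarithms and dividing by $qm$ gives $H(Q)\le\eta/q+n/\log_2q$.

In the affine case, $(P,Q)$ is a shift of $(\mathbb Pz,\mathbb Qz)$ for fixed matrices $\mathbb P,\mathbb Q$ and a uniform vector $z$. The entropies are then ranks. Let $g$ be the rank of $\mathbb P+x\mathbb Q$ over $\mathbb F_q(x)$, so that $\operatorname{rank}\mathbb Q\le g\le n$. A nonzero $g\times g$ minor has degree at most $g$. At $x=\lambda$ it vanishes to order at least $g-\operatorname{rank}(\mathbb P+\lambda\mathbb Q)$. Summing over $\lambda$ gives

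$$\sum_\lambda\big(g-\operatorname{rank}(\mathbb P+\lambda\mathbb Q)\big)\le n,$$

which proves the claim with $\kappa=1/q$. $\square$

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[3] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[4] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577.

[5] Y. Ma and D. Tuninetti, "A general coded caching scheme for scalar linear function retrieval," arXiv:2102.02122.

[6] M. Ji, A. Tulino, J. Llorca, and G. Caire, "Caching-aided coded multicasting with multiple random requests," arXiv:1511.07542.

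[7] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "Cache-aided general linear function retrieval," arXiv:2012.14394.

[8] Y. Yao and S. A. Jafar, "The capacity of 3 user linear computation broadcast," arXiv:2206.10049.

[9] Y. Yao and S. A. Jafar, "On the generic capacity of $K$-user symmetric linear computation broadcast," arXiv:2209.07602.

[10] A. Aramova, J. Herzog, and T. Hibi, "Gotzmann theorems for exterior algebras and combinatorics," *J. Algebra*, vol. 191, 1997.

[11] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[12] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108.

[13] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[14] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, vol. 42, 2013; arXiv:0901.2529.
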